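\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\C}{\mathcal C}
\begin{document}
\title{\textbf{Portfolio liquidation under square root execution risk and common price impact: sell the noisiest asset first}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor must sell $n$ assets by a deadline, with probability one. The fills of each asset carry a Brownian error whose variance is proportional to the volume ordered. The errors are independent of each other and of the market, and the execution cost depends on the orders only through the path of their total volume. We prove that it is optimal to sell the assets one at a time, in decreasing order of execution risk. This one order is optimal for every nonnegative random cost that is submodular, satisfies a compactness condition and gives a finite value. The class includes common price signals, convex temporary impact and transient impact with a convex decay kernel. For power law temporary impact with stochastic liquidity we also find the optimal speed. Under integrability conditions on liquidity, and for any law of fills that is driven by volume and independent of the market, the value is the product of a liquidity factor and an execution risk factor. In the Brownian model this gives the solution for $n$ assets in terms of one scalar differential equation.
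\vskip0.3cm
\noindent{\bf Keywords:} portfolio liquidation, execution risk, fuel constraint, submodularity, multiparameter time change\\
{\bf AMS Subject Classifications:} 93E20, 60G40, 91G80\\
{\bf JEL Codes:} C61, G11
\end{abstract}

\section{Introduction}
In the liquidation problem an investor chooses how to sell a position before a deadline, knowing that fast trading is expensive. The model of Almgren and Chriss (2000) has been extended to transient impact (Obizhaeva and Wang, 2013, Gatheral et al., 2012), to price signals (Abi Jaber and Neuman, 2022) and to stochastic liquidity (Schied, 2013, Ankirchner et al., 2014). In these models every order is filled exactly.

Execution risk is the risk that the quantity filled differs from the quantity ordered. Cheng et al. (2017) describe it by a noise term in the position that is constant or linear in the scheduled rate $v$, and obtain adaptive versions of the Volume Weighted Average Price (VWAP) strategy. Bulthuis et al. (2017) add limit orders. Fatone and Mariani (2020) take a noise proportional to $\sqrt{(T-t)v}$ and find that it acts like a change in the price drift. These papers treat one asset with quadratic costs, and they impose liquidation through a terminal penalty or its limit. Strict liquidation with random fills is well developed for dark pools, where fills arrive at exogenous times and a venue with certain execution remains available (Kratz and Sch\"oneborn, 2015, Fu et al., 2026). Random terminal targets have also been studied (Bank and Vo\ss, 2018, Nutz and Voss, 2026), with information about the target arriving whether or not the investor trades.

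Here every order is uncertain, uncertainty is resolved only by trading, and a whole portfolio must be liquidated exactly. We keep the square root dependence on $v$ of Fatone and Mariani (2020) and remove the factor $T-t$, so that execution risk does not fade at the deadline:
\begin{equation}\label{sde}
dy_i(t)=-v_i(t)\,dt+\phi_i\sqrt{v_i(t)}\,d\widetilde W_i(t),\qquad y_i(T)=0,\qquad i=1,\dots,n.
\end{equation}
The square root means that the noise runs on the clock of ordered volume. The total volume needed to finish is therefore a random variable that no strategy can change. What a strategy can change is how quickly this variable is learned. We answer the two resulting questions, assuming throughout that fills are independent of the market.

\emph{Which asset should be sold?} Suppose the noises in (\ref{sde}) are independent and the assets share their price impact, so that the cost is a functional of the total order flow. Theorem \ref{main}, the main result, shows that it is optimal to sell the asset with the largest $\phi_i$ completely, then the next one, and so on. This holds for every nonnegative submodular cost with compact sublevel sets and finite value. The order does not depend on the positions, the deadline, the impact function or the price dynamics, and no news makes it worth revising. The market need not be Markovian.

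\emph{How fast?} For power law temporary impact, Theorem \ref{sep} separates stochastic liquidity from execution risk, whatever the law of the fills. Proposition \ref{eff} then shows that the investor follows the feedback rule of Ankirchner et al. (2014) with the position replaced by an \emph{effective position}. Corollary \ref{explicit} gives the explicit solution for (\ref{sde}). We are not aware of an earlier exact ordering or separation theorem for liquidation under execution risk.

Several ingredients come from other fields. Strategies are multiparameter time changes, as in Walsh (1981) and Mandelbaum (1987). Switching between absorbed diffusions was solved for particular objectives by Mandelbaum et al. (1990) and Jacka et al. (2011). The idea that one source of information can be best for a whole class of decision problems appears in Lehmann (1988) and, for dynamic Gaussian learning, in Liang et al. (2022). Our lattice arguments follow Topkis (1978). In processor speed scaling, Lorch and Smith (2001) find the optimal speed for a job of random size when nothing is learned before completion, Xu et al. (2007) use the homogeneity of the value for a fixed sequence of jobs, and Gruian and Kuchcinski (2003) propose ordering jobs by their uncertainty as a heuristic. The equation for the effective position is of Epstein--Zin type (Herdegen et al., 2021), and we solve it by the monotone iteration familiar from sublinear elliptic equations (Brezis and Kamin, 1992).

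Section 2 describes the model and Section 3 contains the results and their proofs. Section 4 treats three case studies, and Section 5 concludes.

\section{The model}
Let $\R_+=[0,\infty)$ and $|a|=\sum_i|a_i|$. Inequalities, minima $\wedge$ and maxima $\vee$ between vectors or paths are taken componentwise.

We work on the product of two complete probability spaces, with expectation $\E$. The \emph{market space} carries a filtration $(\F_t)_{t\in[0,T]}$ indexed by time, and its $\sigma$-field is $\F_T$. The \emph{execution space}, with $\sigma$-field $\G$ and expectation $\E^E$, carries a filtration $(\G_a)_{a\in\R^n_+}$. Here $\G_a$ is what has been observed after ordering a volume $a_i$ of each asset $i$. Both filtrations are complete, right continuous and trivial at $0$. Product $\sigma$-fields are completed. They are again right continuous, as one sees by testing conditional expectations on products of random variables.

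A \emph{stopping point} is a random vector $\tau\in\R^n_+$ with $\{\tau\le a\}\in\G_a$ for all $a$. We fix one, with $|\tau|>0$. Its coordinate $\tau_i$ is the volume that must be ordered to liquidate asset $i$. A \emph{strategy} is a continuous nondecreasing process $A(t)\in\R^n_+$ of cumulative orders such that
\begin{equation}\label{strat}
A(0)=0,\qquad A(T)=\tau,\qquad \{A(t)\le a\}\in\F_t\otimes\G_a\quad\text{for all }t,a.
\end{equation}
The last condition says that the investor uses only the past of the market and the fills of orders already placed. When $A$ is absolutely continuous, $v=\dot A$ is the scheduled trading rate.

In the \emph{square root model}, $\G_a$ is generated by independent Wiener processes $W_i$ observed on $[0,a_i]$. We set
\[
\xi_i(a_i)=Y_i-a_i+\phi_iW_i(a_i),\qquad Y_i>0,\qquad \phi_1\ge\phi_2\ge\dots\ge\phi_n>0,
\]
and $\tau_i$ is the first zero of $\xi_i$. The position is $y_i(t)=\xi_i(A_i(t))$, which is (\ref{sde}) written as a time change. We have $\E|\tau|=|Y|$, and $\tau_i$ and $\sup\xi_i$ have moments of all orders.

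It is useful to separate what is sold from when it is sold. A \emph{route} is a continuous nondecreasing family of stopping points $\pi(b)\le\tau$, $b\ge0$, with $|\pi(b)|=b\wedge|\tau|$. Its filtration
\[
\HH_b=\{E\in\G:\ E\cap\{\pi(b)\le a\}\in\G_a\text{ for all }a\}
\]
satisfies the usual conditions, and $|\tau|$ is one of its stopping times. We use three standard facts.
\begin{itemize}
\item[(R1)] Let $A$ be a strategy. For almost every fixed market outcome, the sections of the events in (\ref{strat}) belong to $\G_a$, so the part of the path $A$ below $a$ is $\G_a$-measurable. Parametrizing the path by total volume gives a route $\pi$, depending on the market outcome, with $A(t)=\pi(|A(t)|)$. Each $|A(t)|$ is a stopping time of its filtration.
\item[(R2)] Let $\pi$ be a route and let $\beta$ increase continuously from $\beta(0)=0$ to $\beta(T)=|\tau|$, with $\{\beta(t)\le b\}\in\F_t\otimes\HH_b$. Then $\pi(\beta(t))$ is a strategy, as follows by rounding $\beta(t)$ up to a grid and using right continuity. We say that it \emph{follows} $\pi$.
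\item[(R3)] In the square root model the processes $W_i(\pi_i(b))$ are orthogonal continuous $(\HH_b)$-martingales with quadratic variations $\pi_i(b)$. This is multiparameter optional sampling (Kurtz, 1980). We write $y^\pi_i(b)=\xi_i(\pi_i(b))$.
\end{itemize}
The \emph{priority route} sells the assets in the order $1,\dots,n$:
\[
\pi^*_i(b)=(b-\tau_1-\dots-\tau_{i-1})^+\wedge\tau_i .
\]

Let $\mathcal B$ be the set of continuous nondecreasing functions $\beta$ on $[0,T]$ with $\beta(0)=0$, with the uniform topology. An \emph{execution cost} is a jointly measurable function $\Lambda$ of the market outcome and of $\beta\in\mathcal B$, with values in $[0,\infty]$, such that almost surely:
\begin{itemize}
\item[(H1)] $\Lambda$ is submodular, that is $\Lambda(\beta\wedge\beta')+\Lambda(\beta\vee\beta')\le\Lambda(\beta)+\Lambda(\beta')$ for all $\beta,\beta'\in\mathcal B$;
\item[(H2)] the set $\{\beta:\Lambda(\beta)\le c,\ \beta(T)\le c'\}$ is compact for all finite $c,c'$.
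\end{itemize}
The liquidation problem is
\begin{equation}\label{problem}
J_*=\inf_A J(A),\qquad J(A)=\E\,\Lambda(|A(\cdot)|).
\end{equation}

The main example is
\begin{equation}\label{example}
\Lambda(\beta)=\int_0^T(\bar S-S(t))\,d\beta(t)+\int_0^TL(t,\dot\beta(t))\,dt+\frac12\int_0^T\!\!\int_0^TD(|t-s|)\,d\beta(s)\,d\beta(t),
\end{equation}
with $\Lambda=\infty$ when $\beta$ is not absolutely continuous. Here $S$ is any c\`adl\`ag common price process whose supremum $\bar S$ is integrable. The term $\bar S$ only adds a constant to $J$. The temporary impact cost $L\ge0$ is random, and convex and lower semicontinuous in the rate. It is superlinear in the sense that $L^*(t,z)=\sup_{v\ge0}(zv-L(t,v))^+$ is integrable in $t$ for each $z>0$. The decay kernel $D\ge0$ is convex and nonincreasing on $(0,\infty)$, which includes permanent, exponential and power law impact.

To check (H1), note that the first two terms satisfy it with equality. For the third, write $D(t)=D(\infty)+\int(r-t)^+\eta(dr)$ with $\eta\ge0$, and extend $\beta$ by constants outside $[0,T]$. The double integral becomes
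\[
D(\infty)\beta(T)^2+\int\!\!\int_\R(\beta(s+r)-\beta(s))^2\,ds\,\eta(dr),
\]
and \emph{a convex function of the difference of two coordinates is submodular}. To check (H2), the bound $z\int_E\dot\beta\,dt\le\Lambda(\beta)+\int_EL^*(t,z)\,dt$ makes the rates uniformly integrable on sublevel sets. All three terms are lower semicontinuous there, so the Arzel\`a--Ascoli theorem applies.

\section{The solution}
We first find the optimal route in the square root model, and afterwards the optimal speed.

The \emph{priority process} $z(b)$ is the position along $\pi^*$, started from an arbitrary $y\in\R^n_+$. Its first nonzero coordinate $z_i$ obeys $dz_i=-db+\phi_i\,dW$, and the others do not move. It is absorbed at the origin at a time $\zeta$, and for every stopping time $\rho$,
\begin{equation}\label{wald}
\E|z(\rho)|=\E(\zeta-\rho)^+ .
\end{equation}
Let $P_bU(y)=\E_yU(z(b))$. Each hitting time $\tau_i$ is almost surely continuous at any given starting point. Hence, if $U$ is continuous and $|U|\le C(1+|y|)$, then $P_bU(y)$ is continuous in $(b,y)$ and satisfies the same bound.

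We order positions by
\[
y\preceq y'\quad\Longleftrightarrow\quad\sum_{i\le k}\frac{y_i}{\phi_i}\le\sum_{i\le k}\frac{y'_i}{\phi_i}\quad\text{for }k=1,\dots,n,
\]
and call a function of $y$ \emph{increasing} if it is nondecreasing for $\preceq$. For a smooth function this means $\phi_1\partial_1U\ge\dots\ge\phi_n\partial_nU\ge0$.

\begin{proposition}\label{order}
Let $z,z'$ be priority processes driven by the same Wiener process $W$. If $z(0)\preceq z'(0)$, then $z(b)\preceq z'(b)$ for all $b$. In particular $P_b$ preserves increasing functions, and the functions $|y|$ and $|y|-P_b|y|$ are increasing.
\end{proposition}
\begin{proof}
Let $S_k=\sum_{i\le k}z_i/\phi_i$, and define $S'_k$ in the same way. Before $z$ is absorbed there are finitely many intervals on which the active indices $i$ of $z$ and $i'$ of $z'$ are both constant. Suppose $z\preceq z'$ at the start of such an interval. Then $i'\le i$. For $k<i$ we have $S_k=0\le S'_k$. For $k\ge i$ the noises cancel and
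\[
d(S'_k-S_k)=(1/\phi_i-1/\phi_{i'})\,db\ge0 .
\]
So the order is preserved, and $\zeta\le\zeta'$. Finally $|y|=\E_y\zeta$ and $|y|-P_b|y|=\E_y[\zeta\wedge b]$ by (\ref{wald}).
\end{proof}

Let $\LL_i=\frac12\phi_i^2\partial_i^2-\partial_i$. For a nonempty $I\subset\{1,\dots,n\}$, let $O_I$ be the open face of $\R^n_+$ on which exactly the coordinates in $I$ are positive. Let $\C$ be the cone of continuous functions $U$ on $\R^n_+$, of at most linear growth, such that for every $I$
\begin{equation}\label{cone}
(\LL_j-\LL_i)U\ge0\ \text{ on }O_I,\qquad i=\min I,\quad j\in I,
\end{equation}
in the sense of distributions. These are the continuation costs for which selling the noisiest remaining asset is locally best. The next result is the key step. It shows that the property survives both trading and the choice between two ordered alternatives.

\begin{proposition}\label{key}
Let $U\in\C$.
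\begin{itemize}
\item[(i)] If $U'\in\C$ and $U-U'$ is increasing, then $U\wedge U'\in\C$.
\item[(ii)] For every $\delta>0$ we have $P_\delta U\in\C$. Moreover, for every route $\pi$ and every $b\ge0$,
\begin{equation}\label{dom}
\E^E[U(y^\pi(b+\delta))\mid\HH_b]\ge P_\delta U(y^\pi(b)).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Fix $I$ and $i,j$ as in (\ref{cone}). Mollification inside $O_I$ preserves both (\ref{cone}) and monotonicity on compact subsets, so we may assume that $U$ and $U'$ are smooth. Put $\Delta=U-U'$, and let $h$ be smooth and concave with $0\le h'\le1$. Then
\begin{align*}
(\LL_j-\LL_i)(U'+h(\Delta))={}&h'(\Delta)(\LL_j-\LL_i)U+(1-h'(\Delta))(\LL_j-\LL_i)U'\\
&-\tfrac12h''(\Delta)\big[(\phi_i\partial_i\Delta)^2-(\phi_j\partial_j\Delta)^2\big].
\end{align*}
Each term is nonnegative, because $\phi_i\partial_i\Delta\ge\phi_j\partial_j\Delta\ge0$. Now let $h(x)\to x\wedge0$ uniformly.

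(ii) For $\lambda>0$ let $u=R_\lambda U=\int_0^\infty\lambda e^{-\lambda b}P_bU\,db$. We claim that on every face, with $i=\min I$,
\begin{equation}\label{res}
\LL_iu=\lambda(u-U),\qquad \LL_ju\ge\lambda(u-U)\quad\text{for }j\in I.
\end{equation}
The equality is the resolvent equation of a one-dimensional diffusion, since only coordinate $i$ moves on $O_I$. We prove the inequality by induction on the size of $I$. There is nothing to prove for a singleton.

Let $I'=I\setminus\{i\}$ and $j\in I'$. Write $y=(x,y')$ with $x=y_i$ and $y'\in O_{I'}$. For a test function $\chi\ge0$ on $O_{I'}$ set
\[
w(x)=\int\big[u\,\LL_j^*\chi-\lambda(u-U)\chi\big](x,y')\,dy',\qquad x\ge0,
\]
where $\LL_j^*$ is the formal adjoint. The function $w$ is continuous and has at most linear growth. The induction hypothesis on $O_{I'}$ gives $w(0)\ge0$. On $x>0$ we have $w=\langle(\LL_j-\LL_i)u,\chi\rangle$. Since the operators have constant coefficients, they commute, and in the sense of distributions
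\[
(\lambda-\LL_i)w=\lambda\langle(\LL_j-\LL_i)U,\chi\rangle\ge0 .
\]
On a component of $\{w<0\}$ we thus have $\LL_iw\le0$, so $w$ is a concave function of $\exp(2x/\phi_i^2)$ there. A bounded component is impossible, since $w$ would vanish at both ends. On an unbounded component $w$ would tend to $-\infty$ exponentially fast, contradicting linear growth. Hence $w\ge0$. This proves (\ref{res}), and in particular $R_\lambda U\in\C$.

Now take a route $\pi$. Before reaching the origin, $y^\pi$ visits a decreasing sequence of at most $n$ faces. While it is in $O_I$ we have $\sum_{j\in I}d\pi_j=db$. Mollify $u$ and $U$ in $O_I$ with the same kernel and apply It\^o's formula up to the exit from a compact subset. By (R3) and (\ref{res}), the drift of $u(y^\pi)$ is
\[
\sum_{j\in I}\LL_ju\,d\pi_j\ge\lambda(u-U)\,db .
\]
We remove the mollification and exhaust the face, using the continuity of $u,U$ on $\R^n_+$ and the integrability of $\sup_b|y^\pi(b)|$. At the origin $u=U$. Adding the contributions of the successive faces shows that
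\[
e^{-\lambda b}u(y^\pi(b))+\int_0^b\lambda e^{-\lambda s}U(y^\pi(s))\,ds
\]
is a uniformly integrable submartingale. Therefore $\E[U(y^\pi(b+\gamma_1))\mid\HH_b]\ge R_\lambda U(y^\pi(b))$, where $\gamma_1$ is an independent exponential variable of rate $\lambda$. Since $R_\lambda$ preserves $\C$, we can iterate:
\[
\E[U(y^\pi(b+\gamma_k))\mid\HH_b]\ge R_\lambda^kU(y^\pi(b)),
\]
where $\gamma_k$ is a sum of $k$ independent such variables. Take $\lambda=k/\delta$ and let $k\to\infty$. Then $\gamma_k\to\delta$ in probability, and $R_\lambda^kU\to P_\delta U$ pointwise with a uniform linear bound. Both assertions follow.
\end{proof}

\begin{theorem}\label{main}
In the square root model, let $\Lambda$ be an execution cost satisfying (H1) and (H2), and suppose that $J_*<\infty$. Then problem (\ref{problem}) has an optimal strategy that follows the priority route $\pi^*$.
\end{theorem}
\begin{proof}
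We approximate the problem by a finite sequence of stopping problems, show that their values belong to $\C$, and pass to the limit.

\emph{Step 1: finitely many dates.} Fix $N\ge1$, and put $m=2^N$ and $t_k=kT/m$. For $x\in\R_+^m$ let
\[
\Lambda_N(x)=\inf_{\beta\in\mathcal B}\Big\{\Lambda(\beta)+N\sum_{k=1}^m|\beta(t_k)-x_k|\Big\}.
\]
This is measurable by the projection theorem, and integrable because $J_*$ and $\E|\tau|$ are finite. It is $N$-Lipschitz in $x$. It is also submodular: given competitors $\beta,\beta'$ for $x,x'$, use $\beta\wedge\beta'$ for $x\wedge x'$ and $\beta\vee\beta'$ for $x\vee x'$.

For a function $x$ on the dyadic times of $(0,T]$, we write $\Lambda_N(x)$ for the value at $(x(t_k))_k$. This is nondecreasing in $N$, and at most $\Lambda(x)$ when $x\in\mathcal B$. Conversely,
\begin{equation}\label{recover}
\sup_N\Lambda_N(x)=c<\infty\quad\Longrightarrow\quad x\text{ extends to some }\beta\in\mathcal B\text{ with }\Lambda(\beta)\le c .
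\end{equation}
Indeed, minimizers up to an error $1/N$ converge to $x$ at every dyadic time, and by (H2) they have a uniform limit point of cost at most $c$.

\emph{Step 2: a dynamic program.} Fix a volume grid $\mathbb B=\{0,\delta,2\delta,\dots,\bar b\}$. A \emph{history} of length $k$ is a sequence $x_1\le\dots\le x_k$ in $\mathbb B$, and we set $x_0=0$. It records the total volume ordered by the dates $t_1,\dots,t_k$. For histories of length $m$ define
\[
V_m(x;y)=\Lambda_N(x)+N\big(x_m-|Y|+2|y|\big).
\]
Going backward, for a history $x$ of length $k-1$ and $b\in\mathbb B$ with $x_{k-1}\le b<\bar b$, define
\begin{align*}
G_k(x,\bar b;\cdot)&=V_k(x,\bar b;\cdot),\\
G_k(x,b;\cdot)&=V_k(x,b;\cdot)\wedge P_\delta G_k(x,b+\delta;\cdot),\\
V_{k-1}(x;\cdot)&=\E[G_k(x,x_{k-1};\cdot)\mid\F_{t_{k-1}}].
\end{align*}
Thus $V_k$ and $G_k$ are $\F_{t_k}$-measurable. For a fixed market outcome, $G_k$ is the value of optimally stopping the priority process on the grid with cost $V_k$, and it is optimal to stop as soon as $G_k=V_k$.

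By Proposition \ref{order} and induction, each of these functions $U$ of $y$ is increasing, and so is $2N|y|-U$. Hence all of them are $2N$-Lipschitz in $y$. We compute conditional expectations with a regular conditional distribution of the finite family of functions involved. They then preserve all the linear inequalities used below simultaneously.

\emph{Step 3: all these functions belong to $\C$.} Fix the market outcome. A \emph{test} of length $k$ consists of the following data:
\begin{itemize}
\item a point $b_0\in\mathbb B$ and priority processes $z\preceq z'$ on $[b_0,\infty)$, started at deterministic positions and driven by one Wiener process;
\item two random histories $x,x'$ of length $k$ with $x_k,x'_k\ge b_0$, each of whose entries is either a constant smaller than $b_0$ or a stopping time at least $b_0$.
\end{itemize}
We claim that for every test
\begin{multline}\label{lattice}
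\E\big[V_k(x\wedge x';z(x_k\wedge x'_k))+V_k(x\vee x';z'(x_k\vee x'_k))\big]\\
\le\E\big[V_k(x;z(x_k))+V_k(x';z'(x'_k))\big].
\end{multline}
For $k=m$ this follows from the submodularity of $\Lambda_N$, from (\ref{wald}), and from the inequality
\[
(\zeta-x_m\wedge x'_m)^++(\zeta'-x_m\vee x'_m)^+\le(\zeta-x_m)^++(\zeta'-x'_m)^+,
\]
which holds because $\zeta\le\zeta'$.

Suppose (\ref{lattice}) holds for $k$, and take a test of length $k-1$. Extend $x$ and $x'$ by the optimal stopping times $x_k$ for $z$ and $x'_k$ for $z'$. The stopping times $x_k\wedge x'_k$ and $x_k\vee x'_k$ are admissible extensions of $x\wedge x'$ and $x\vee x'$, so their expected costs are at least the corresponding expected values of $G_k$. Thus the function $(x;y)\mapsto G_k(x,x_{k-1};y)$ satisfies (\ref{lattice}) for all tests of length $k-1$. So does its conditional expectation $V_{k-1}$, and the claim follows.

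Now fix a deterministic history $x$ of length $k-1$, a grid point $b$ with $x_{k-1}\le b<\bar b$, and positions $y\preceq y'$. Start $z,z'$ from $y,y'$ at $b_0=b$. For $z'$, extend $x$ by stopping at $b$. For $z$, extend $x$ by the best stopping time that is at least $b+\delta$. Then (\ref{lattice}) gives
\[
V_k(x,b;y)+P_\delta G_k(x,b+\delta;y')\le P_\delta G_k(x,b+\delta;y)+V_k(x,b;y').
\]
In other words, $V_k(x,b;\cdot)-P_\delta G_k(x,b+\delta;\cdot)$ is increasing. Since $\LL_j|y|=-1$ for every $j$, we have $V_m(x;\cdot)\in\C$. Proposition \ref{key} and backward induction now show that every $G_k$ and $V_k$ belongs to $\C$.

\emph{Step 4: comparison with an arbitrary strategy.} Let $A$ be a strategy with position $y(t)$. Let $x_k$ be $|A(t_k)|$ rounded up to a multiple of $\delta$ and truncated at $\bar b$. Put
\[
d=\delta+\E(|\tau|-\bar b)^+,\qquad\varepsilon=d+\phi_1\sqrt{nd}.
\]
Fix the market outcome and let $\pi$ be the route given by (R1). The $x_k$ are stopping times, and $\E^E\big|x_k-|A(t_k)|\big|\le d$. By (R3) and the Cauchy--Schwarz inequality, $\E^E|y^\pi(x_k)-y(t_k)|\le\varepsilon$.

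By Step 3 and (\ref{dom}), $G_k(x_1,\dots,x_{k-1},b;y^\pi(b))$ is a submartingale along the grid points $b\ge x_{k-1}$. Optional sampling, the bound $V_k\ge G_k$ and the Lipschitz property give
\[
\E^EV_k(x_1,\dots,x_k;y(t_k))\ge\E^EG_k(x_1,\dots,x_{k-1},x_{k-1};y(t_{k-1}))-4N\varepsilon .
\]
Integrate over the market. The arguments of $G_k$ are $\F_{t_{k-1}}\otimes\G$-measurable, so the right side becomes $\E V_{k-1}(x_1,\dots,x_{k-1};y(t_{k-1}))-4N\varepsilon$. Summing over $k$, and using $y(T)=0$ and $\E|A(T)|=|Y|$, we obtain
\[
V_0(Y)\le J(A)+N(m+1)d+4Nm\varepsilon .
\]
The error does not depend on $A$. We choose $\delta$ and $\bar b$, depending on $N$, so that it is at most $1/N$.

Along $\pi^*$, with filtration $(\HH^*_b)$, let $x^N_1\le\dots\le x^N_m$ be the successive optimal stopping times of Step 2. They satisfy $\{x^N_k\le b\}\in\F_{t_k}\otimes\HH^*_b$, and the same recursion, now with equalities, gives $V_0(Y)=\E V_m(x^N;y^{\pi^*}(x^N_m))$. By (\ref{wald}),
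\begin{equation}\label{approx}
\E\Lambda_N(x^N)+N\,\E\big|x^N_m-|\tau|\big|=V_0(Y)\le J_*+1/N .
\end{equation}

\emph{Step 5: passage to the limit.} Set $x^N(t)=x^N_k$ for the largest $k$ with $t_k\le t$. By Mazur's lemma in $L^2$ and passage to a subsequence, there are deterministic, finitely supported convex weights $(w^l_N)_{N\ge l}$ such that
\[
\Gamma^l(t,b)=\sum_{N\ge l}w^l_N\,1_{\{x^N(t)\le b\}}
\]
converges almost surely as $l\to\infty$, for all dyadic $t$ and rational $b$. Let $\Gamma(t,\cdot)$ be the right continuous regularization of the limit. By (\ref{approx}), $\Gamma(t,b)\ge\Gamma(T,b)=1_{\{|\tau|\le b\}}$, so $\Gamma(t,\cdot)$ is a distribution function.

For $u\in(0,1)$ let $Q_u(t)=\inf\{b:\Gamma(t,b)\ge u\}$, and define $Q^l_u$ from $\Gamma^l$ in the same way. Almost surely, $Q^l_u(t)\to Q_u(t)$ for all dyadic $t$ and all but countably many $u$. Among random vectors with given finitely supported marginals, the vector of quantiles at a common uniform level minimizes the mean of any submodular function (Lorentz, 1953). Hence, for $N\le l$,
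\[
\int_0^1\Lambda_N(Q^l_u)\,du\le\sum_{N'\ge l}w^l_{N'}\Lambda_N(x^{N'})\le\sum_{N'\ge l}w^l_{N'}\Lambda_{N'}(x^{N'}).
\]
By (\ref{approx}), Fatou's lemma in $l$ and monotone convergence in $N$, we get $\int_0^1\E\sup_N\Lambda_N(Q_u)\,du\le J_*$. Choose $u$ for which the integrand is at most $J_*$.

By (\ref{recover}), $Q_u$ extends to a continuous process $\beta$ with $\E\Lambda(\beta)\le J_*$, and $\beta(T)=|\tau|$. For dyadic $t$ we have $\{\beta(t)\le b\}=\{\Gamma(t,b)\ge u\}\in\F_t\otimes\HH^*_b$. Approximation from the left extends this measurability to every $t$. By (R2), $\pi^*(\beta(t))$ is an optimal strategy.
\end{proof}

Unequal fill ratios and impact weights are covered by a change of units. Suppose that $dy_i=-q_iv_i\,dt+\phi_i\sqrt{v_i}\,d\widetilde W_i$ and that the cost depends on $\sum_iw_iA_i$, with $q_i,w_i>0$. In the variables $w_iv_i$ and $w_iy_i/q_i$ we recover (\ref{sde}). The assets are then sold in decreasing order of the index $w_i\phi_i^2/q_i^2$.

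\medskip
We turn to the speed of trading. In the next two results the execution space and $\tau$ are arbitrary. Fills may jump, be correlated across assets, or depend on unknown parameters. We minimize, over absolutely continuous strategies,
\begin{equation}\label{power}
J(A)=\E\int_0^T\kappa(t)\,c(v(t))\,dt .
\end{equation}
Here $c:\R^n_+\to\R_+$ is Borel and positively homogeneous of degree $p>1$, and $\kappa>0$ is a progressive market process with
\begin{equation}\label{kappa}
\E\int_0^T\big(\kappa(t)+\kappa(t)^{-1/(p-1)}\big)\,dt<\infty .
\end{equation}
Two simpler problems are associated with (\ref{power}). The first has no execution risk:
\[
K=\min\Big\{\E\int_0^T\kappa u^p\,dt:\ u\ge0\text{ is }(\F_t)\text{-progressive},\ \int_0^Tu\,dt=1\Big\}.
\]
By (\ref{kappa}) and H\"older's inequality, $u\mapsto\int_0^Tu\,dt$ is bounded from the reflexive space $L^p(\kappa\,dt\,d\mathbb P)$ to $L^1$. So $0<K<\infty$ and there is a unique minimizer. We denote its integral over $[0,t]$ by $\theta(t)$. This is the schedule that Ankirchner et al. (2014) characterize by a backward equation. The second problem, the \emph{reference problem}, has execution risk, a trivial market, $\kappa=1$ and $T=1$. We denote its value by $\Phi\in[0,\infty]$.

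\begin{theorem}\label{sep}
Under (\ref{kappa}), the infimum of (\ref{power}) equals $K\Phi$. If $\Phi<\infty$ and $\bar A$ is optimal in the reference problem, then $\bar A(\theta(t))$ is optimal for (\ref{power}).
\end{theorem}
\begin{proof}
Let $\bar A$ be a reference strategy of finite cost, with rate $\bar v$, and put $g(s)=\E c(\bar v(s))$. The process $\bar A(\theta(t))$ is a strategy, because $\bar A(\theta(t))\le a$ holds exactly when $\bar A(s)\le a$ for all rational $s<\theta(t)$. By independence, its cost is
\[
\E\int_0^T\kappa\,\dot\theta^{\,p}g(\theta)\,dt\le K\operatorname*{ess\,sup}g .
\]
Before composing with $\theta$, we may reparametrize $\bar A$ by the deterministic clock proportional to $\int_0^s(g+\epsilon)^{1/p}$. The new $g$ is bounded by $(\int_0^1(g+\epsilon)^{1/p})^p\le\int_0^1g+\epsilon$. Hence $\inf J\le K\Phi$. If $\bar A$ is optimal, the same reparametrization gives $\Phi\le(\int_0^1g^{1/p})^p\le\int_0^1g=\Phi$. Thus $g=\Phi$ almost everywhere, and $\bar A(\theta(t))$ costs $K\Phi$.

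For the lower bound, fix $M>0$ and let $u$ be the unique progressive minimizer of
\[
\E\Big[\int_0^T\kappa|u|^p\,dt+M\Big|1-\int_0^Tu\,dt\Big|^p\Big].
\]
Call the minimum $K_M$. Clearly $K_M\le K$. As $M\to\infty$, weak limit points of the minimizers integrate to one, so $K_M\to K$. Replacing $u$ by $u^+$ and switching it off when its integral reaches one does not increase the cost. Hence $u\ge0$ and $\vartheta(t)=\int_0^tu\,ds\le1$.

Let $Z(t)=M\,\E[(1-\vartheta(T))^{p-1}\mid\F_t]$, a bounded nonnegative martingale. Bounded perturbations of $u$ give the first order condition $\kappa u^{p-1}=Z$. Consequently
\[
K_M=\E\Big[\int_0^TZu\,dt+Z(T)(1-\vartheta(T))\Big]=\E Z(T).
\]
For any strategy, $\E^Ec(v(t))$ is $\F_t$-measurable for almost every $t$. Therefore
\[
J(A)\ge\E\int_0^TZu^{1-p}c(v)1_{\{u>0\}}\,dt=\E\Big[Z(T)\,\E^E\!\int_0^Tu^{1-p}c(v)1_{\{u>0\}}\,dt\Big].
\]
Fix a market outcome with $Z(T)>0$. Then $Z>0$ on $[0,T]$, so $u>0$ almost everywhere and $\vartheta$ has an absolutely continuous inverse. By (R1), $A(\vartheta^{-1}(s\wedge\vartheta(T)))$ is a reference strategy. Its cost is the inner expectation above, which is thus at least $\Phi$. Hence $J(A)\ge K_M\Phi$, and we let $M\to\infty$.
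\end{proof}

It remains to solve the reference problem. Take $c(v)=|v|^p$, fix a route $\pi$ and put $\zeta=|\tau|$. Let $\Phi^\pi$ be the value over reference strategies that follow $\pi$. When $n=1$ there is only one route, and $\Phi^\pi=\Phi$. An \emph{effective position} is a finite c\`adl\`ag adapted process $X$, positive on $[0,\zeta)$ and zero afterwards, such that
\begin{equation}\label{bsde}
X(b)^p=\E\Big[\int_b^\infty pX(s)^{p-1}\,ds\ \Big|\ \HH_b\Big],\qquad b\ge0 .
\end{equation}

\begin{proposition}\label{eff}
An effective position exists if and only if $\Phi^\pi<\infty$. In that case it is unique, $\Phi^\pi=X(0)^p$, and the optimal total volume solves $\dot\beta(t)=X(\beta(t))/(1-t)$. In all cases
\begin{equation}\label{bounds}
\E\zeta^p\le\Phi^\pi\le\Big(\int_0^\infty\mathbb P(\zeta>b)^{1/p}\,db\Big)^p .
\end{equation}
\end{proposition}
\begin{proof}
Let $h$ be the derivative of the inverse of $\beta$, that is the time spent per unit of volume. A change of variables shows that $\Phi^\pi$ is the infimum of $\E\int_0^\zeta h^{1-p}db$ over progressive $h$ that are positive on $[0,\zeta)$ and satisfy $\int_0^\zeta h\,db\le1$. H\"older's inequality gives the lower bound in (\ref{bounds}). The choice of Lorch and Smith (2001), with $h(b)$ proportional to $\mathbb P(\zeta>b)^{1/p}$, gives the upper bound.

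Suppose that $\Phi^\pi<\infty$. Define
\[
F_0(b)=\E[((\zeta-b)^+)^p\mid\HH_b],\qquad F_{k+1}(b)=\E\Big[\int_b^\infty pF_k^{1-1/p}ds\ \Big|\ \HH_b\Big].
\]
Since $((\zeta-b)^+)^p=\int_b^\infty p((\zeta-s)^+)^{p-1}ds$, Jensen's inequality gives $F_0\le F_1$, so the sequence increases. For admissible $h$, Fubini's theorem gives $\E\int_0^\zeta F_kh\,db\le F_k(0)$. Applying H\"older's inequality to $F_k^{1-1/p}=(h^{1-p})^{1/p}(F_kh)^{1-1/p}$ and minimizing over $h$, we find
\[
F_{k+1}(0)\le p\,(\Phi^\pi)^{1/p}F_k(0)^{1-1/p}.
\]
Thus $F_k(0)\le p^p\Phi^\pi$ for all $k$. By monotone convergence, the limit has a c\`adl\`ag version $F\ge F_0$, and $X=F^{1/p}$ is an effective position.

Conversely, let $X$ be an effective position. Suppose that $h\ge0$ and that $s(b)=s(0)-\int_0^bh$ is bounded below by a positive constant on $[0,\zeta]$. By (\ref{bsde}) and Fubini's theorem,
\begin{equation}\label{parts}
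\E\int_0^\zeta p\Big(\frac Xs\Big)^{p-1}db=X(0)^ps(0)^{1-p}+(p-1)\,\E\int_0^\zeta\Big(\frac Xs\Big)^ph\,db,
\end{equation}
and both sides are finite. Young's inequality gives $p(X/s)^{p-1}\le h^{1-p}+(p-1)(X/s)^ph$. Taking an admissible $h$ and $s(0)=1+\epsilon$, and letting $\epsilon\to0$, we obtain $X(0)^p\le\Phi^\pi$.

A nonnegative supermartingale stays at zero once it or its left limit vanishes. So $1/X$ is locally bounded on $[0,\zeta)$, and we may put
\[
s^*(b)=\exp\Big(-\int_0^b\frac{dr}{X(r)}\Big),\qquad h^*=\frac{s^*}X .
\]
Then $s^*(b)=1-\int_0^bh^*$, so $h^*$ is admissible. Apply (\ref{parts}) with $s(0)=1$ and $h=h^*1_{\{s^*>\epsilon\}}$. This gives $\E\int_0^\zeta(h^*)^{1-p}1_{\{s^*>\epsilon\}}db\le X(0)^p$. Letting $\epsilon\to0$ shows that $h^*$ is optimal and $\Phi^\pi=X(0)^p$. Since $s^*$ is the time left, $1/h^*$ is the stated rate. Finally, the optimal $h$ is unique by strict convexity, and it determines $X=s^*/h^*$.
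\end{proof}

Combining the three results solves the portfolio problem.

\begin{corollary}\label{explicit}
For $p>1$ there is an increasing homeomorphism $\Xi$ of $\R_+$ such that $f=\Xi^p$ satisfies
\begin{equation}\label{ode}
\tfrac12f''-f'+pf^{1-1/p}=0,\qquad f(0)=0,\qquad\Xi(y)=y+\tfrac{p-1}2\log(1+y)+O(1).
\end{equation}
Define
\begin{equation}\label{formula}
\Psi_i(r,x)=\phi_i^2\,\Xi\Big(\frac r{\phi_i^2}+\Xi^{-1}\Big(\frac x{\phi_i^2}\Big)\Big),\qquad
\mathcal X(y)=\Psi_1\big(y_1,\Psi_2(y_2,\dots,\Psi_n(y_n,0)\dots)\big).
\end{equation}
Consider the square root model with cost (\ref{power}), $c(v)=|v|^p$ and $\kappa$ satisfying (\ref{kappa}). The minimal cost is $K\mathcal X(Y)^p$. It is attained by selling only the first asset with $y_i(t)>0$, at the rate
\begin{equation}\label{rate}
v_i(t)=\frac{\dot\theta(t)}{1-\theta(t)}\,\mathcal X(y(t)).
\end{equation}
For constant $\kappa$ we have $K=\kappa T^{1-p}$, and the rate is $\mathcal X(y(t))/(T-t)$.
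\end{corollary}
\begin{proof}
Put $\nu=(p-1)/2$. For $f=X^p$, the left side of the differential equation equals $pX^{p-1}\mathcal N[X]$, where
\[
\mathcal N[X]=\tfrac12X''+\nu(X')^2/X-X'+1 .
\]
Define $X_-\le X_+$ by
\[
X_-'=1+\frac\nu{1+X_-},\quad X_-(0)=0,\qquad X_+'=1+\frac\nu{X_+}+\frac{4\nu^2}{X_+^2},\quad X_+(0)=8\nu .
\]
Both equal $y+\nu\log(1+y)+O(1)$. Since $X_-'\ge1$,
\[
\mathcal N[X_-]\ge\nu X_-'\Big(\frac1{X_-}-\frac1{1+X_-}-\frac1{2(1+X_-)^2}\Big)\ge0 .
\]
Also $\mathcal N[X_+]\le0$, because $X_+''\le0$ and $(1+z+4z^2)^2\le1+4z$ for $0\le z\le1/8$.

Let $\mathcal Tf(y)=\E\int_0^{\sigma}pf^{1-1/p}(y-b+W(b))\,db$, where $\sigma$ is the first zero of $y-b+W(b)$. It\^o's formula gives $X_-^p\le\mathcal T(X_-^p)$ and $\mathcal T(X_+^p)\le X_+^p$. The iterates of $X_-^p$ therefore increase to a fixed point $f$ between $X_-^p$ and $X_+^p$. The Green function of Brownian motion with drift gives $f(0)=0$ and
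\[
f'(y)=2p\int_0^\infty e^{-2z}f(y+z)^{1-1/p}\,dz>0 .
\]
So $f$ is $C^2$ and strictly increasing, and it satisfies (\ref{ode}).

Since $\Psi_i(0,x)=x$, the process $X(b)=\mathcal X(y^{\pi^*}(b))$ is continuous. While asset $i$ is being sold, $X^p=\phi_i^{2p}f(y_i/\phi_i^2+\mathrm{const})$, which has drift $-pX^{p-1}$ by (\ref{ode}). Moreover $\sup_bX^p$ is integrable and $X(\zeta)=0$. Hence $X$ is the effective position along $\pi^*$. Theorem \ref{main}, applied to $\Lambda(\beta)=\int_0^1\dot\beta^pdt$, gives $\Phi=\Phi^{\pi^*}$. Proposition \ref{eff} and Theorem \ref{sep} finish the proof.
\end{proof}

Without execution risk the optimal total rate is (\ref{rate}) with $|y|$ in place of $\mathcal X(y)$. By (\ref{bounds}) and Jensen's inequality, $\mathcal X(y)>|y|$ for $y\ne0$. Execution risk thus makes the investor trade as though the position were larger, by an amount that depends neither on liquidity nor on the time left.

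\section{Case studies}
We apply the solution in three cases with cost (\ref{power}) and $c(v)=|v|^p$.

\emph{The price of the wrong order.} The construction of the effective position in Corollary \ref{explicit} does not use the ordering of the $\phi_i$. With the indices permuted, (\ref{formula}) therefore gives the least cost of selling the assets in any prescribed order. By (\ref{ode}), uniformly in $r,x\ge0$,
\[
\Psi_i(r,x)=r+x+\frac{p-1}2\,\phi_i^2\log\frac{\phi_i^2+r+x}{\phi_i^2+x}+O(\phi_i^2).
\]
Fix $Y$, put $\phi_i=\epsilon\sigma_i$ and let $\epsilon\to0$. The logarithm stays bounded except for the asset $j$ that is sold last, for which $x=0$. The least cost of the prescribed order is thus
\[
K|Y|^p+p(p-1)K|Y|^{p-1}\sigma_j^2\,\epsilon^2\log(1/\epsilon)+O(\epsilon^2).
\]
To leading order, the investor pays only for the execution risk of the last asset. Reversing the optimal order multiplies the excess cost by $\phi_1^2/\phi_n^2$ in the limit. For noise levels in the ratio $3:1$, as in the two orders simulated by Fatone and Mariani (2020), this limiting factor is nine.

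\emph{Adaptive VWAP.} Take the square root model with $n=1$, $p=2$ and constant $\kappa$. The adaptive VWAP rate $v=y/(T-t)$ satisfies $dv=\phi_1\sqrt v\,(T-t)^{-1}d\widetilde W$. Hence
\[
\E v(t)^2=\frac{Y^2}{T^2}+\frac{\phi_1^2Yt}{T^2(T-t)},
\]
and its expected cost is infinite for every $\phi_1>0$. A factor $T-t$ in the variance, as in Fatone and Mariani (2020), removes this divergence. Corollary \ref{explicit} shows that finite cost is possible without that factor. Near zero, $\mathcal X(y)$ is of order $\sqrt y$, so the optimal strategy sells the last shares much faster than adaptive VWAP does.

\emph{An unknown fill rate.} Let $n=1$, and let the position consist of $Y$ indivisible lots. Lots are filled according to a Poisson process in ordered volume. Its intensity is unknown and has a gamma prior with shape $\alpha$ and rate $r$. After a volume $b$, with $j$ lots left, the posterior mean intensity is $\alpha_j/(r+b)$, where $\alpha_j=\alpha+Y-j$.

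If $\alpha\le p$, then $\E\tau^p=\infty$, and every strategy has infinite cost by (\ref{bounds}) and Theorem \ref{sep}. If $\alpha>p$, put $x_0=0$ and let $x_j$ be the unique positive root of
\[
(\alpha_j-p)x_j^p-px_j^{p-1}=\alpha_jx_{j-1}^p,\qquad j=1,\dots,Y .
\]
For $X=(r+b)x_j$, this recursion says that $X^p$ has drift $-pX^{p-1}$. Since $X^p$ is dominated by a multiple of the integrable variable $(r+\tau)^p$, the process $X$ is the effective position. The Bayes optimal rate is therefore
\[
v(t)=\frac{\dot\theta(t)}{1-\theta(t)}\,(r+A(t))\,x_j
\]
for every liquidity process satisfying (\ref{kappa}).

\section{Conclusions}
Under independent square root execution risks and a common price impact, selling the noisiest asset first is optimal for all execution costs that satisfy (H1) and (H2) and give a finite value. For power law temporary impact, stochastic liquidity only changes the clock. Execution risk then enters the trading rate through the effective position, which for $n$ Brownian assets is obtained from one scalar differential equation.

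The results rely on fills being driven by volume and independent of the market. They do not cover noise that depends on calendar time, fills correlated with prices, or a running penalty on the position. The ordering theorem also requires the cost to depend only on the total flow. For a general homogeneous cross impact cost Theorem \ref{sep} still applies, but we have not determined the optimal route.

\end{document}
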